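# A Short Convergence Proof for Hierarchical Average-Reward Linearly-solvable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infante, Jonsson and Gómez (2024) solve hierarchical average-reward Linearly-solvable Markov Decision Processes (LMDPs) by a binary search on the gain. Their main theorem states that this algorithm converges to the optimal value function. We prove it with one geometric series and one linear identity. The identity writes the error in the value as the error in the exponentiated gain times a non-negative vector. It justifies every decision of the search and bounds the final error linearly in the tolerance. An independent appendix gives a direct proof of their second result, the convergence of differential soft TD-learning, for eventually non-increasing step sizes.

## 1 Introduction

Hierarchical reinforcement learning solves a large task by assembling the solutions of small ones. In LMDPs [14] the assembly is exact, because the Bellman equation is linear in the exponentiated value [15]. The average-reward setting adds a difficulty: every subtask depends on the optimal gain, which is unknown.

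Infante, Jonsson and Gómez [9] address this with an eigenvector algorithm. It guesses the gain, solves the subtasks, composes their values, and tests at a reference state whether the guess was too large. Their convergence proof [9, Theorem 4] uses three lemmas and a corollary. These concern monotonicity in the gain, optimality of the subtasks, uniqueness for the base LMDPs and uniqueness for the exit states.

In this paper we compare each estimate directly with the optimal solution, by subtracting their Bellman equations. The contributions are as follows:

- A proof of the main theorem of [9] from a single elementary lemma (Section 6). It covers every communicating problem and every partition, with no condition on periodicity or on the sign of the rewards.
- An explicit $O(\epsilon)$ bound on the error of the returned value function, which comes from the same identity.
- A proof that differential soft TD-learning converges, using neither differential equations nor a stability theorem (Appendix A). It assumes one step-size condition that is not listed in [9].

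## 2 Related work

The decomposition into base LMDPs and exit states is due to Infante et al. [8], building on the compositionality of Todorov [15]. The algorithm and its reduction to a first-exit problem come from [9], whose proof is the only earlier one we know. That proof obtains monotonicity by an induction over states, which needs further justification when the dynamics has cycles. It also ends with the convergence of the gain. Our argument needs no such induction and includes the convergence of the values.

Our linear algebra is classical. Eliminating the non-exit states forms a Perron complement in the sense of Meyer [13], and Lu [12] uses parameterized Perron complements to locate the largest eigenvalue. Lemma 5 is a standard fact about M-matrices [3], which we prove, and identity (7) is a form of the resolvent identity. Our contribution is to show that these two facts suffice for the whole theorem.

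For TD-learning, [9] follows the ODE analysis of Abounadi et al. [1] and Wan et al. [16]. Yu et al. [17] point out that this route lacked a proof that the iterates are bounded, and they supply one. Our appendix obtains boundedness and convergence from a single recursion. It borrows several ideas:

- eliminating the gain estimate [16];
- treating the constant direction separately [1];
- the asymptotic agreement of the local clocks, due to Borkar [4];
- bounding from below by the optimal policy, as Lee and He [11] do for discounted Q-learning;
- the path argument for Poincaré inequalities [6].

Related contraction arguments for average-reward Q-learning appear in Chen et al. [5] and Kar et al. [10].

## 3 Background

Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the max norm and the matrix norm it induces.

An LMDP [14] has finitely many states, passive dynamics $\mathcal P$ and a reward function $\mathcal R$. The agent chooses the distribution of the next state and pays $1/\eta$ times its Kullback–Leibler divergence from $\mathcal P$, where $\eta>0$. Define the non-negative matrix

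$$A(s,s')=e^{\eta\mathcal R(s)}\,\mathcal P(s'|s).$$

In a *first-exit* LMDP with optimal value $v$, the exponentiated value $z=e^{\eta v}$ is prescribed at the terminal states and satisfies $z(s)=(Az)(s)$ at the others. As in [9], we also call $z$ the value function. It is never negative.

## 4 Average-reward Linearly-solvable Markov Decision Processes

An average-reward LMDP (ALMDP) $\mathcal L=\langle\mathcal S,\mathcal P,\mathcal R\rangle$ has no terminal states. Let $n=|\mathcal S|\ge2$ and fix a reference state $s^*$.

**Assumption 1.** $\mathcal L$ is communicating. Since a policy can only use transitions that $\mathcal P$ allows, this means that $A$ is irreducible.

We do not need the additional unichain assumption of [9]. The optimal gain $\rho$, its exponential $\Gamma=e^{\eta\rho}$ and the optimal value function $z$ are characterized by

$$Az=\Gamma z,\qquad z>0,\qquad z(s^*)=1.\tag{1}$$

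They are well defined by the Perron–Frobenius theorem [7, Chapter 8]: an irreducible non-negative matrix has a positive eigenvector, unique up to scaling, and its eigenvalue is positive. Equation (1) is also the starting point of [9], and we use nothing else from that theory.

### 4.1 Solving an ALMDP

Given an estimate $\widehat\Gamma=e^{\eta\hat\rho}$, subtract $\hat\rho$ from the rewards and make $s^*$ terminal with value 1. This yields a first-exit LMDP $\mathcal L'$ with non-terminal states $\mathcal S'=\mathcal S\setminus\{s^*\}$. Its Bellman equation is

$$(\widehat\Gamma I-B)\,\hat{\mathbf z}=\mathbf b,\tag{2}$$

where $B$ is the restriction of $A$ to $\mathcal S'\times\mathcal S'$, $\mathbf b=A(\cdot,s^*)$, and bold symbols denote restrictions to $\mathcal S'$. By (1), the optimal value satisfies $(\Gamma I-B)\mathbf z=\mathbf b$.

An ALMDP can also be solved from samples by *differential soft TD-learning*. At time $t$ a non-empty set $X_t$ of states is updated, for instance $X_t=\{s_t\}$. Let $\nu(t,s)$ count the updates of $s$ before time $t$, and let $a_t(s)=\alpha_{\nu(t,s)}\mathbb I\{s\in X_t\}$. For a parameter $\lambda>0$, the updates are

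$$
\begin{aligned}
\delta_t(s)&=r_t(s)-\hat\rho_t+\tfrac1\eta\log\textstyle\sum_{s'}\mathcal P(s'|s)e^{\eta\hat v_t(s')}-\hat v_t(s),\\
\hat v_{t+1}(s)&=\hat v_t(s)+a_t(s)\delta_t(s),\\
\hat\rho_{t+1}&=\hat\rho_t+\lambda\textstyle\sum_s a_t(s)\delta_t(s).
\end{aligned}\tag{3}
$$

**Assumption 2.** Given the history up to and including the choice of $X_t$, the reward $r_t(s)$ has mean $\mathcal R(s)$ and uniformly bounded variance.

**Theorem 3** (cf. [9, Theorem 3]). *Under Assumptions 1 and 2 and the step-size conditions of Appendix A, almost surely $\hat\rho_t\to\rho$ and $\hat v_t$ converges to $\frac1\eta\log z$ plus a constant.*

The proof is in Appendix A. The main theorem does not depend on it.

## 5 Hierarchical Average-Reward LMDPs

### 5.1 Hierarchical Decomposition

The non-terminal states of $\mathcal L'$ are partitioned into blocks $\mathcal S_1,\dots,\mathcal S_L$, each defining a subtask. The terminal set $\mathcal T_i$ of subtask $i$ consists of the states outside $\mathcal S_i$ that can be entered from $\mathcal S_i$ in one step. The set of *exit states* is $\mathcal E=\bigcup_i\mathcal T_i$, and it contains $s^*$.

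Let $B_i$ be the restriction of $B$ to $\mathcal S_i\times\mathcal S_i$. With $\hat z(s^*)=1$, equation (2) reads block by block

$$(\widehat\Gamma I-B_i)\,\hat z|_{\mathcal S_i}=\sum_{\tau\in\mathcal T_i}\hat z(\tau)\,A(\cdot,\tau)|_{\mathcal S_i},\qquad i=1,\dots,L.\tag{4}$$

### 5.2 Subtask Compositionality

For each $\tau\in\mathcal T_i$, a *base LMDP* has terminal value 1 at $\tau$ and 0 on the rest of $\mathcal T_i$. Its value function $z_i^\tau$ solves

$$(\widehat\Gamma I-B_i)\,z_i^\tau=A(\cdot,\tau)|_{\mathcal S_i}.\tag{5}$$

Equivalent subtasks have the same equations up to relabelling, so sharing their solutions does not affect the analysis. The base values are composed according to

$$\hat z(s^*)=1,\qquad \hat z|_{\mathcal S_i}=\sum_{\tau\in\mathcal T_i}\hat z(\tau)\,z_i^\tau,\qquad i=1,\dots,L.\tag{6}$$

Only exit values of $\hat z$ occur on the right. The equations of (6) at the exit states form the *exit system*, written $\hat{\mathbf z}_{\mathcal E}=G_{\mathcal E}\hat{\mathbf z}_{\mathcal E}$ in [9]. The other equations define $\hat z$ at the remaining states. Solving the exit system is therefore the same as solving (6).

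## 6 The Eigenvector Algorithm

Call $\widehat\Gamma$ *feasible* if the base LMDPs and the exit system have well-defined value functions, that is, if (5) and (6) have unique solutions and these are non-negative.

> **Algorithm 1** (eigenvector approach of [9]).
>
> 1. Set $\mathrm{lo}\gets0$ and $\mathrm{hi}\gets U$.
> 2. While $\mathrm{hi}-\mathrm{lo}>\epsilon$:
>    - Set $\widehat\Gamma\gets(\mathrm{hi}+\mathrm{lo})/2$.
>    - Solve the base LMDPs, then the exit system.
>    - If $\widehat\Gamma$ is feasible and $\widehat\Gamma\hat z(s^*)>(A\hat z)(s^*)$, set $\mathrm{hi}\gets\widehat\Gamma$. Otherwise set $\mathrm{lo}\gets\widehat\Gamma$.
> 3. Return the last base values and exit values, which represent $\hat z$ through (6).

This statement makes two conventions of [9] explicit. First, an estimate with no well-defined value function counts as too small, as in the proof given there. Second, the initial interval must contain $\Gamma$. The pseudocode of [9] takes $U=1$, which is valid when $\rho\le0$. The choice $U=\max_s e^{\eta\mathcal R(s)}=\|A\|$ is always valid. Section 6.2 shows that both conventions are necessary.

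### 6.1 Convergence

**Theorem 4** (main theorem, cf. [9, Theorem 4]). *Under Assumption 1 and for any $U\ge\Gamma$, the output $\hat z$ of Algorithm 1 tends to $z$ as $\epsilon\to0$. More precisely, $M=(\Gamma I-B)^{-1}$ exists, and for all sufficiently small $\epsilon$ the last estimate is feasible and satisfies*

$$|\widehat\Gamma-\Gamma|\le\epsilon,\qquad\|\hat z-z\|\le2\|M\|\,\|z\|\,\epsilon.$$

**Lemma 5.** *There is $\theta\in(0,\Gamma)$ such that, for every $\widehat\Gamma>\theta$, the matrices $\widehat\Gamma I-B$ and $\widehat\Gamma I-B_i$ have non-negative inverses.*

*Proof.* For $s\in\mathcal S'$, the number $(A^nz)(s)=\Gamma^nz(s)$ is a sum of positive terms, one for each possible $n$-step path from $s$. The number $(B^n\mathbf z)(s)$ keeps only the paths that avoid $s^*$, and by irreducibility at least one path is lost. Hence $B^n\mathbf z\le\theta^n\mathbf z$ for some $\theta\in(0,\Gamma)$.

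Iterating this and using $\mathbf z>0$, the entries of $B^k$ are $O(\theta^k)$. The entries of $B_i^k$ are no larger. For $\widehat\Gamma>\theta$ the non-negative series $\sum_{k\ge0}B^k/\widehat\Gamma^{k+1}$ and $\sum_{k\ge0}B_i^k/\widehat\Gamma^{k+1}$ therefore converge, and they are the required inverses. ∎

*Proof of Theorem 4.* Multiplying block $i$ of (6) by $\widehat\Gamma I-B_i$ and using (5) gives (4). Thus $\hat{\mathbf z}$ solves (2) whenever $\widehat\Gamma$ is feasible. For $\widehat\Gamma>\theta$, Lemma 5 shows that (5) and (2) have unique solutions, that these are non-negative, and that the multiplication can be undone. Hence every $\widehat\Gamma>\theta$ is feasible.

Let $\widehat\Gamma$ be any feasible estimate. Subtracting $(\Gamma I-B)\mathbf z=\mathbf b$ from (2) gives $(\Gamma I-B)(\hat{\mathbf z}-\mathbf z)=(\Gamma-\widehat\Gamma)\hat{\mathbf z}$. By Lemma 5, $M$ exists and is non-negative, so

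$$\boxed{\;\hat{\mathbf z}-\mathbf z=(\Gamma-\widehat\Gamma)\,M\hat{\mathbf z},\qquad M\hat{\mathbf z}\ge0.\;}\tag{7}$$

Since $\hat z(s^*)=z(s^*)=1$ and $(Az)(s^*)=\Gamma$, this decides the test:

- If $\widehat\Gamma>\Gamma$, then $\hat z\le z$. So $(A\hat z)(s^*)\le\Gamma<\widehat\Gamma$, and the algorithm lowers $\mathrm{hi}$.
- If $\widehat\Gamma\le\Gamma$, then $\hat z\ge z$. So $(A\hat z)(s^*)\ge\Gamma\ge\widehat\Gamma$, and the algorithm raises $\mathrm{lo}$.

An infeasible estimate is at most $\theta<\Gamma$, and it also raises $\mathrm{lo}$. Hence $\Gamma\in[\mathrm{lo},\mathrm{hi}]$ throughout.

Now take $\epsilon<\min\{\Gamma-\theta,\ 1/(2\|M\|)\}$. The last estimate is an endpoint of the final interval, so $|\widehat\Gamma-\Gamma|\le\epsilon$. It therefore exceeds $\theta$ and is feasible. By (7),

$$\|\hat z-z\|\le\epsilon\|M\|\,\|\hat z\|\le\epsilon\|M\|\,\|z\|+\tfrac12\|\hat z-z\|,$$

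which gives the stated bound. ∎

### 6.2 Scope of the theorem

These remarks are not part of the proof.

*The initial interval.* If $U<\Gamma$, then (7) and $M\ge I/\Gamma$ give $\hat{\mathbf z}-\mathbf z\ge(1-U/\Gamma)\mathbf z$ for every feasible estimate that the search visits. So $U\ge\Gamma$ is necessary as well as sufficient for convergence.

*Negative solutions.* Take two states $s^*$ and $s$ with zero reward, each moving to $s^*$ with probability $1/4$ and to $s$ otherwise. Then $\Gamma=1$. At $\widehat\Gamma=1/2$ the linear equations give $\hat z(s)=-1$, which would wrongly pass the test. A solver must therefore reject solutions that are not value functions.

*Keeping $s^*$ in its block.* One may prefer to partition all of $\mathcal S$, choose $s^*\in\mathcal E$, and fix only its exit value to 1. The same proof applies with three changes of notation:

- $B$ is $A$ without the transitions that enter $s^*$ from other blocks, and $\mathbf b$ holds the weights of those transitions.
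- Bold vectors are indexed by all of $\mathcal S$, and $\hat{\mathbf z}$ is the vector of the sums in (6).
- In Lemma 5, the lost paths are those that use a removed transition.

## 7 Conclusion

The hierarchical computation is block elimination in the Bellman equation (2). Subtracting the optimal solution from that equation gives identity (7), whose sign steers the binary search and whose size bounds the error. The convergence of the online hierarchical algorithm, left open in [9], is not addressed here.

## Appendix A: Proof of Theorem 3

### A.1 Preliminaries

Let $\sigma(i)=\sum_{j<i}\alpha_j$ and $N(t,x)=\min\{m>t:\sum_{i=t+1}^m\alpha_i\ge x\}$.

**Assumption 6** (Step sizes).

(a) The $\alpha_i$ are deterministic, positive and eventually non-increasing, with $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2<\infty$.

(b) For each $x\in(0,1)$, we have $\sup_i\alpha_{\lfloor xi\rfloor}/\alpha_i<\infty$ and $\sigma(\lfloor xi\rfloor)/\sigma(i)\to1$.

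(c) For some constant $\Delta\in(0,1)$, almost surely $\nu(t,s)\ge\Delta t$ for all $s$ and all large $t$. For each $x>0$ and all $s,s'$, the ratio

$$\sum_{i=\nu(t,s)}^{\nu(N(t,x),s)}\alpha_i\ \Bigg/\ \sum_{i=\nu(t,s')}^{\nu(N(t,x),s')}\alpha_i$$

almost surely has a limit as $t\to\infty$.

These are the conditions of [9, Appendix A] with one addition, eventual monotonicity. The stability theorem of [17], which completes the ODE route, also assumes it. We make no claim without it. Step sizes are indexed by visit counts, as in the proof in [16] that [9] adapts. See [2] for the instability that can arise otherwise.

By (3), the quantity $\hat\rho_t-\lambda\sum_s\hat v_t(s)$ does not depend on $t$. Let $v$ be the constant shift of $\frac1\eta\log z$ for which $\rho-\lambda\sum_sv(s)$ equals this quantity. Put $w_t=\hat v_t-v$ and $f(w)=\lambda\sum_sw(s)$. Then $\hat\rho_t-\rho=f(w_t)$, so it suffices to prove $w_t\to0$.

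By (1), the optimal policy $\pi(s'|s)=A(s,s')z(s')/(\Gamma z(s))$ is an irreducible stochastic matrix. Define

$$F(w)(s)=\tfrac1\eta\log\sum_{s'}\pi(s'|s)e^{\eta w(s')},\qquad h(w)=F(w)-w-f(w)\mathbf 1.$$

With $\xi_t(s)=r_t(s)-\mathcal R(s)$, the update (3) becomes

$$w_{t+1}(s)=w_t(s)+a_t(s)\big(h(w_t)(s)+\xi_t(s)\big).\tag{8}$$

The map $F$ is monotone and commutes with adding constants, so it is 1-Lipschitz. Hence $h$ is Lipschitz with constant $\ell=2+\lambda n$, and $h(0)=0$.

### A.2 Convergence

The first lemma says that a small, noiseless, synchronous step shrinks the error, however large the error is.

**Lemma 7.** *There are $c>0$ and a Lipschitz function $W$, bounded above and below by positive multiples of $\|\cdot\|$, such that*

$$W(w+\beta h(w))\le(1-c\beta)\,W(w)\qquad\text{for all }w\text{ and all }\beta\in[0,1/\ell].$$

*Proof.* Let $(S,S')$ be one transition of the stationary chain with kernel $\pi$, and let $p$ be the smallest positive probability of a value of $(S,S')$. Put $d=(\max w)\mathbf 1-w\ge0$ and $V(w)=\mathbb E[d(S)^2]^{1/2}$. Then $\sqrt p\,\|d\|\le V(w)\le\|d\|$.

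The vector $w'=w+\beta h(w)$ differs by a constant from $y=(1-\beta)w+\beta F(w)$. We have $F(w)\le(\max w)\mathbf 1$, and $F(w)\ge\pi w$ by Jensen's inequality. Therefore

$$0\le(\max y)\mathbf 1-y\le(1-\beta)d+\beta\pi d.$$

Squaring, and using Jensen's inequality and stationarity,

$$V(w')^2\le\mathbb E\big[((1-\beta)d(S)+\beta d(S'))^2\big]=V(w)^2-\beta(1-\beta)\,\mathbb E\big[(d(S)-d(S'))^2\big].$$

A path of fewer than $n$ transitions joins a zero of $d$ to a maximizer of $d$, so some transition changes $d$ by at least $\|d\|/n$. The last expectation is thus at least $pV(w)^2/n^2$. As $\beta\le1/2$, we obtain

$$V(w')\le(1-\kappa\beta)V(w),\qquad\kappa=p/(4n^2).$$

All entries of $F(w)$ and $w$ lie in $[\min w,\max w]$, so $\|F(w)-w\|\le\|d\|$. Since $\lambda n\beta\le1$, this gives

$$|f(w')|\le(1-\lambda n\beta)\,|f(w)|+\lambda n\beta\,V(w)/\sqrt p.$$

Combining the two bounds proves the inequality for

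$$W=|f|+\frac{2\lambda n}{\kappa\sqrt p}\,V,\qquad c=\min\{\lambda n,\ \kappa/2\}.$$

The function $W$ is Lipschitz, positively homogeneous and zero only at $0$, so it is comparable to $\|\cdot\|$. ∎

The second lemma, a form of Borkar's observation [4], says that over a window of time all states receive nearly the same total step size. For $x>0$, define

$$t_0=0,\qquad t_{k+1}=N(t_k,x),\qquad\beta_k(s)=\sum_{t_k\le t<t_{k+1}}a_t(s),\qquad\beta_k=\max_s\beta_k(s).$$

**Lemma 8.** *There is a constant $C$, independent of $x$, such that almost surely $x/(2n)\le\beta_k\le Cx$ for large $k$, and $\beta_k-\beta_k(s)\to0$ for every $s$.*

*Proof.* Since $\alpha_i\to0$, we have $\sigma(t_{k+1})-\sigma(t_k)\to x$. Let $C=2\sup_i\alpha_{\lfloor\Delta i\rfloor}/\alpha_i$. For large $t$, the bounds $\Delta t\le\nu(t,s)\le t$ and monotonicity give $\alpha_t\le\alpha_{\nu(t,s)}\le C\alpha_t/2$. Some state is updated at every step, so the bounds on $\beta_k$ follow.

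By (b), as $K\to\infty$,

$$\sum_{k<K}\beta_k(s)=\sigma(\nu(t_K,s))\sim\sigma(t_K)\sim Kx.$$

At $t=t_k$, the numerator and denominator in (c) are $\beta_k(s)+o(1)$ and $\beta_k(s')+o(1)$. Both are positive sequences with Cesàro limit $x$, so the limit of their ratio can only be 1. Both are bounded, so their difference tends to 0. ∎

*Proof of Theorem 3.* Let $C'$ be such that $2\ell^2\operatorname{Lip}(W)\|w\|\le C'W(w)$ for all $w$. Fix $x>0$ with $Cx\le\min\{1/(2\ell),\ c/(2C')\}$.

For each $s$ we have $\sum_ta_t(s)^2\le\sum_i\alpha_i^2<\infty$. By Assumption 2, the martingale $\sum_ta_t(s)\xi_t(s)$ is bounded in $L^2$, so it converges almost surely. Fix a sample path on which these martingales converge and Lemma 8 holds. On this path, the partial sums of the noise within window $k$ are uniformly $o(1)$ as $k\to\infty$.

Write $u_k=w_{t_k}$ and $m_k=\max_{t_k\le t\le t_{k+1}}\|w_t-u_k\|$. Summing (8) within the window gives $m_k\le\ell\beta_k(\|u_k\|+m_k)+o(1)$. Since $\ell\beta_k\le1/2$ for large $k$,

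$$m_k\le2\ell\beta_k\|u_k\|+o(1).$$

Now sum (8) over the whole window, replacing $h(w_t)$ by $h(u_k)$ and then $\beta_k(s)$ by $\beta_k$. This gives

$$
\begin{aligned}
\|u_{k+1}-u_k-\beta_kh(u_k)\|&\le\ell\beta_km_k+o(1)\|u_k\|+o(1)\\
&\le\big(2\ell^2\beta_k^2+o(1)\big)\|u_k\|+o(1).
\end{aligned}
$$

By Lemma 7 and the choice of $x$, for large $k$,

$$W(u_{k+1})\le\big(1-c\beta_k+C'\beta_k^2+o(1)\big)W(u_k)+o(1)\le\Big(1-\frac{cx}{8n}\Big)W(u_k)+o(1).$$

Hence $W(u_k)\to0$. It follows that $u_k\to0$ and $m_k\to0$, and so $w_t\to0$. ∎
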